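# Noise and boundary design for private quantized data recovery: error exponents with $K$ levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the framework of Wang, Wang, and Xiong, each user adds i.i.d. noise to its readings and quantizes them to $K$ levels. With Gaussian noise, the worst-case recovery error from $m$ readings per user is at least of order $m^{-1/2}$. This paper determines how far the error can be reduced by choosing the noise distribution and the quantization boundaries, under a fixed bound on the mutual information leaked per reading. For fixed $K\ge3$, independent data losses, and large $m$, the optimal order is $m^{-(1-2^{1-K})}$ up to logarithmic factors. Three, four, and five levels thus give exponents $3/4$, $7/8$, and $15/16$. For bounded matrices whose columns lie in a union of $p$ low-dimensional subspaces, with at least $pm$ users, this is the error on all but a prescribed small fraction of the entries. For uncorrupted, well-conditioned matrices of bounded rank, it is also the normalized Frobenius error. Without conditioning, no design with small leakage improves the Frobenius exponent. The optimal design depends on $m$, and the recovery methods are not computationally efficient.

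**Keywords:** Quantization, Data recovery, Data privacy, Union of subspaces, Minimax rate

## 1 Introduction

Noise addition and quantization can hide a household's power consumption while allowing an operator with many correlated records to recover it. Wang, Wang, and Xiong [1] analyzed this approach for load profiles in a union of $d$-dimensional subspaces of $\mathbb R^m$. Under assumptions on the sampling, the corruptions, and the estimated clusters, they obtained an error of order $\sqrt{d^3/m}$ when the level probabilities are strictly log-concave. They also proved a lower bound of order $\sqrt{d/m}$ for Gaussian noise. The number of levels $K$ enters only through constants, and the selection of optimal boundaries is left open.

The noise in this framework is artificial, so its distribution can be designed along with the boundaries. This paper shows that $K$ then determines the exponent of the error. Put
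$$\gamma=1-2^{1-K}.$$
For every fixed $K\ge3$ and all sufficiently large $m$, we construct a design that meets a given privacy budget. When there are enough users and losses are independent, it permits recovery of all but a small fraction of the entries with error of order $(d/m)^\gamma$, up to a logarithmic factor. Neither the subspaces nor the group labels are known. The same exponent holds in Frobenius norm for uncorrupted, well-conditioned matrices of bounded rank. In both settings, no noise distribution, boundaries, and recovery method can achieve a larger exponent.

The gain requires many records. An intruder who holds sufficiently few users remains limited, in the worst case, to the square-root rate.

Section 2 gives the formulation, the related work, and the design. Section 3 states the results, Section 4 describes the recovery methods, and Section 5 concludes. The proofs are in Appendices 1–6.

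## 2 A framework for designing the noise and the boundaries

### 2.1 Problem formulation

The matrix $L^*\in\mathbb R^{m\times n}$ holds $m$ readings of each of $n\ge m$ users, and $\|L^*\|_\infty\le\alpha$. We consider two classes of such matrices.

- In $\mathcal U$, the columns lie in a union of at most $p$ subspaces of dimension at most $d\le m$. As in [1], we assume $n\ge pm$.
- In $\mathcal L_\nu$, where $\nu\ge1$, every nonzero singular value is at least $\alpha\sqrt{mn}/\nu$. The rank is then at most $\nu^2$.

A corruption matrix $E^*$ has at most $s$ nonzero entries, and $X^*=L^*+E^*$ satisfies $\|X^*\|_\infty\le\alpha$. Both $L^*$ and $E^*$ are nonrandom.

A *design* consists of a noise distribution and boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$. The measurement $Y_{ij}$ equals $l$ when $X^*_{ij}+N_{ij}\in[\omega_{l-1},\omega_l)$, where the $N_{ij}$ are i.i.d. Write $\varphi_l(x)$ for the probability of level $l$ at input $x$. Each measurement arrives independently with probability $f$. The operator knows the design and the problem parameters, but not the noise values.

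We use two errors. The first is $e_F=\|\hat L-L^*\|_F/\sqrt{mn}$. The second, $e_\theta$, is the least $t\ge0$ such that $|\hat L_{ij}-L^*_{ij}|>t$ for at most $\theta mn$ entries. Positive constants $c,C$ may change from line to line and depend only on $K$ unless stated otherwise.

### 2.2 Related work

Guarantees for quantized matrix recovery with a fixed smooth noise model [1–5] decay no faster than $m^{-1/2}$. Work on dither and quantizer design for a scalar parameter [6–8] optimizes the Cramér–Rao bound, and hence the constant in the square-root rate. Faster rates are known when the decoder knows the random thresholds or the dither [9, 10]. Here the noise stays hidden, and every user applies the same interval quantizer. To our knowledge, the exponent $1-2^{1-K}$ is new for this model, even for one repeatedly measured scalar.

Several ingredients have precedents. Refining a coarse position by finer periodic signals underlies Shannon's folded curves [11] and nested neural codes [12]. The recursion for our scales also occurs in batched bandits [13]. Estimation by pairwise tests is due to Le Cam and Birgé [14], and sign-pattern counting was applied to low-rank matrices in [15]. The block matrices in our lower bounds follow [1, 3]. The new steps are to generate all the periodic signals from one noise distribution, at a cost of one level per scale, and to prove that this is optimal.

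### 2.3 Data privacy and the proposed design

The *leakage* of a design is the supremum of the mutual information $I(X;Y)$, in nats, over all distributions of one reading $X\in[-\alpha,\alpha]$. Fix $0<\epsilon\le1$, require leakage at most $\epsilon^2$, and put
$$\sigma=\alpha/\epsilon .$$
Gaussian noise of standard deviation $\sigma$ meets this budget. The channel is memoryless, so a user's whole record leaks at most $m\epsilon^2$ under any distribution of its load. This bounds the numerator of the privacy measure in [1].

Let $K\ge3$ and $J=K-2$. Call $(k,P)$ *admissible* if $P$ and $k^{2^{-J-1}}$ are powers of two and
$$k^{2^{-J-1}}\ge P\ge2\cdot4^K,\qquad k\ge2^{12}\epsilon^{-4}.$$
For fixed $P$, consecutive admissible values of $k$ differ by a factor depending only on $K$. Define
$$w_j=k^{-(1-2^{-j})}\quad(0\le j\le J+1),\qquad w=w_J,\qquad \delta=w_{J+1}=k^{-\gamma}.$$
Each ratio $w_j/w_{j+1}$ is a multiple of $P$, and
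$$w_j=k\,w_{j+1}^2.\tag{1}$$
Put $\zeta=4^{-J}/P$ and
$$R_j(x)=\sum_{l=1}^{j}4^{-l}(-1)^{\lfloor x/w_l\rfloor},\qquad R=R_{J-1},\qquad \beta_i=\zeta\Big((i\bmod P)-\frac{P-1}2\Big),$$
where $R_0=0$. For each integer $i$ with $-\frac12\le iw<\frac12$, give the random variable $Z$

- an atom of mass $\frac w2\,(1+R(iw)+\beta_i)$ at $(i+1)w$;
- density $\frac12\,(1+(-1)^i\zeta/4)$ on $(iw,(i+1)w)$.

The periodic terms sum to zero, so the total mass is one. The design $\mathcal M(k,P)$ uses the noise $N=-4\sigma Z$ and the $K-1$ finite boundaries
$$-4\sigma w_1<\dots<-4\sigma w_J<0.$$

**Proposition 1** *For admissible $(k,P)$, the leakage of $\mathcal M(k,P)$ is at most $\epsilon^2$.*

To see the idea, take $K=3$ and measure one value $k$ times. The boundary at zero locates it to within order $\sigma k^{-1/2}$. The narrow middle bin is hit about $\sqrt k$ times, so its probability is learned with relative error $k^{-1/4}$. That probability encodes the position within a period of order $\sigma k^{-1/2}$. Together, the two measurements give accuracy $\sigma k^{-3/4}$.

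## 3 Results: theoretical

### 3.1 Data recovery guarantees

**Theorem 1** *Let $K\ge3$, $0<\theta<1$, and $\theta fm\ge C\epsilon^{-4}d\log n$. There are an admissible pair with $P=2\cdot4^K$ and $k=\Theta(\theta fm/(d\log n))$, and a recovery method for $\mathcal M(k,P)$, with the following property. For every $L^*\in\mathcal U$ and every allowed $E^*$, with probability at least $1-2/n$,*
$$e_\theta\le C\sigma\Big(\frac{d\log n}{\theta fm}\Big)^{\gamma}+\frac{C\alpha s}{\theta mn}.$$

The first term dominates when $s\le dn$. The theorem needs no separation between the subspaces and no assumption on the estimated clusters.

**Theorem 2** *Let $K\ge3$, $s=0$, and $fm\ge C\epsilon^{-4}\log^2n$, where constants may depend on $K$ and $\nu$. There are an admissible pair $(k,P)$ and a recovery method for $\mathcal M(k,P)$ such that, for every $L^*\in\mathcal L_\nu$, with probability at least $1-2/n$,*
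$$e_F\le C\sigma\Big(\frac{\log^2n}{fm}\Big)^{\gamma}.$$

### 3.2 Fundamental limit of any design and any recovery method

**Theorem 3** *Let $K\ge2$ and $s=0$. Consider any $K$-level design with leakage at most $\epsilon^2$ and any recovery method. Both may depend on all the problem parameters. Each bound below holds with probability at least $1-e^{-n/32}$.*

*(a) If $0<\theta\le1/32$ and $\theta fm\ge d/\epsilon^2$, then for some $L^*\in\mathcal U$,*
$$e_\theta\ge c\sigma\Big(\frac d{\theta fm}\Big)^\gamma .$$

*(b) If $\nu\ge2$ and $fm\ge\epsilon^{-2}$, then $e_F\ge c\sigma(fm)^{-\gamma}$ for some $L^*\in\mathcal L_\nu$.*

*(c) If every $\varphi_l$ is log-concave on $[-\alpha,\alpha]$, then (a) and (b) hold with $1/2$ in place of $\gamma$.*

*(d) If $\epsilon\le1/4$ and $fm\ge d/\epsilon^2$, then $e_F\ge c\sigma\sqrt{d/(fm)}$ for some $L^*\in\mathcal U$.*

The theorem has three consequences.

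(1) Optimality. For $s\le dn$, part (a) matches Theorem 1 in $\sigma,d,\theta,f$, and $m$, up to $(\log n)^\gamma$. For fixed $\nu\ge2$, part (b) matches Theorem 2 up to $(\log n)^{2\gamma}$.

(2) The cost of log-concavity. By (c), no selection of boundaries changes the exponent within the class of designs analyzed in [1].

(3) The choice of error. By (d), the square-root limit of [1] extends to every design with $\epsilon\le1/4$ if the error is $e_F$ and the class is all of $\mathcal U$. The hard matrices are supported on a few rows. Some restriction, such as trimming or conditioning, is therefore necessary for any improvement.

### 3.3 Privacy against an intruder with few users

**Proposition 2** *Use $\mathcal M(k,P)$ with an admissible pair, and let $s=0$. Suppose an intruder sees the received measurements of a fixed set of $n'$ users, where $d\le n'\le dk/(12P^2f)$. For any recovery method there is an $L^*\in\mathcal U$ such that, with probability at least $1-e^{-m/32}$, at least $1/32$ of those users' entries have error at least*
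$$c\min\Big\{\alpha,\ \sigma\sqrt{d/(fn')}\Big\}.$$

With the parameters of Theorem 1, this covers $d\le n'\le c\theta m/\log n$. At the upper end of that range, the intruder's worst-case error is at least of order $\sigma(d\log n/(\theta fm))^{1/2}$. The operator obtains the same expression with exponent $\gamma$.

## 4 Data recovery by pairwise tests

Here and in Appendices 1–3, we rescale so that $4\sigma=1$. Then $\alpha=\epsilon/4$.

A *contest* has a finite set of candidate arrays, a symmetric discrepancy $\Gamma$, and a tolerance $\Gamma_0>0$. For each pair $z,z'$, it assigns to each entry $e$ a function $g_e$ that changes sign when the pair is swapped. We say that $z$ *beats* $z'$ if $\sum_e g_e(Y_e)>0$, where the sum runs over the sampled entries. A *winner* beats every $z'$ with $\Gamma(z,z')\ge\Gamma_0$.

In a *$t$-contest*, $\Gamma(z,z')$ counts the entries with $|z_e-z'_e|\ge t$. On these entries $g_e$ is the test $g_{z_e,z'_e}$ of Lemma 1, and elsewhere $g_e=0$. Lemma 3 supplies a finite set $\mathcal N$ of representatives of the matrix class.

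The method for Theorem 1 returns a winner of a single $t$-contest on $\mathcal N$. The method for Theorem 2 must also repair the exceptional entries. It maintains an entrywise box around $L^*$ and halves its radius in each round, in three steps:

1. Run a contest among the matrices of $\mathcal N$ in the box.
2. Refit each row and each column on fresh data, using the winner's row and column spaces.
3. Choose a matrix of $\mathcal N$ close to all the refitted rows and columns.

A last contest uses the narrowest bin. If a required winner or matrix does not exist, the method returns zero.

## 5 Conclusion and discussions

In the two settings studied here, designing the noise together with the boundaries raises the error exponent from $1/2$ to $1-2^{1-K}$, and no further. The constants and the required $m$ grow quickly with $K$, and we do not claim a gain at the sizes of current smart meter datasets. Open questions include efficient and decentralized recovery at this rate, and the sharp dependence on the rank in Theorem 2.

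## Appendix 1

### Supporting lemmas for Theorems 1 and 2

At input $x$, the measurement determines the indicators
$$I_0=\mathbf 1\{Z\le x\},\qquad I_j=\mathbf 1\{x<Z\le x+w_j\}\quad(1\le j\le J).$$
Write $\mathbb E_x$ for expectation at input $x$, and put $A_j(x)=\mathbb E_xI_j$.

Let $x=(i+\xi)w$ with $i$ an integer and $0\le\xi<1$. A window $(x,x+w]\subset(-\frac12,\frac12]$ contains exactly one atom, so
$$A_J(x)=w+\frac w2\big(R(x)+S(x)\big),\qquad S(x)=\beta_i+\frac\zeta4(-1)^i(1-2\xi).\tag{2}$$
Here $|S|\le4^{-J}/2$ and $|R+S|\le1/3$. Every such window therefore has mass in $[\frac56w,\frac76w]$. For an interval $(a,a+D]$ in the same range, it follows that
$$\tfrac56(D-w)\le\Pr(a<Z\le a+D)\le\tfrac76(D+w).\tag{3}$$
The terms $\pm w$ can be dropped when $D$ is a multiple of $w$. By (3), for every $j$,
$$|A_j(y)-A_j(x)|\le2(|y-x|+w).\tag{4}$$

For $1\le j<J$, define $B_j(x)=w_j+\frac12\int_x^{x+w_j}R$. Sum (2) over $w_j/w$ consecutive windows. The $S$ terms cancel, which gives $A_j(x)=B_j(iw)$. The finer terms of $R$ have periods dividing $w_j$, so
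$$B_j'(x)=\tfrac12\big(R_j(x+w_j)-R_j(x)\big)$$
away from multiples of $w_j$. This is an odd multiple of $4^{-j}$. Call each interval $[lw_j,(l+1)w_j)$ a *$j$-cell*. Then $B_j$ is continuous, is affine on each $j$-cell, and satisfies
$$4^{-j}\le|B_j'|\le\tfrac13,\qquad |A_j-B_j|\le w/3.\tag{5}$$

**Lemma 1** *Let $x,x'\in[-\alpha,\alpha]$, $D=|x-x'|$, and $C_0=4^K$.*

*(i) If $D\le Pw/2$, then $|A_J(x)-A_J(x')|\ge\zeta D/(2P)$.*

*If $D\ge\delta$, there is a function $g=g_{x,x'}=-g_{x',x}$ of the measurement with the following properties for all $y\in[-\alpha,\alpha]$.*

*(ii) If $D\ge C_0w$, then $|g|\le C_1k$, $\mathbb E_yg^2\le C_1k$, and $\mathbb E_yg\ge1-C_1|y-x|/D$. Here $C_1\ge1$ depends only on $K$.*

*(iii) If $D<C_0w$, then $|g|\le Ck$, $\mathbb E_yg^2\le Ck$, $\mathbb E_xg=1$, and $\mathbb E_yg\ge1-Cw/D$. Here $C$ depends on $K$ and $P$.*

*Proof* (i) Within one $J$-cell, (2) has slope $\pm\zeta/4$. If the points lie in different $J$-cells, the cell indices are distinct modulo $P$, so $|S(x)-S(x')|\ge\zeta/2$. The difference $R(x)-R(x')$ is either zero or at least $8\cdot4^{-J}$ in absolute value. In both cases $|A_J(x)-A_J(x')|\ge\zeta w/4\ge\zeta D/(2P)$.

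(iii) Write $\bar A_j=(A_j(x)+A_j(x'))/2$ and take
$$g=\frac{2(I_J-\bar A_J)}{A_J(x)-A_J(x')}.$$
By (i), $|g|\le C/\delta\le Ck$ and $\mathbb E_yg^2\le Cw/\delta^2=Ck$. Also $\mathbb E_xg=1$ and $|\mathbb E_yg-\mathbb E_xg|\le Cw/D$.

(ii) Let $j\le J$ be the largest index with $D<w_j/4$, and let $j=0$ if there is none. Then $j<J$ and $D\ge w_{j+1}/4$. Put $\lambda=4^{-J}$, so that $\lambda D\ge16w$. If $j\ge1$, at most one multiple of $w_j$ lies between $x$ and $x'$.

*Case 1: $j=0$, or no multiple of $w_j$ between the points is at distance at least $\lambda D/2$ from both.* We claim that
$$|A_j(x)-A_j(x')|\ge\lambda D/2.$$
For $j=0$, this follows from (3). For $j\ge1$, the function $B_j$ is affine between the points, except on a piece of length at most $\lambda D/2$. By (5), $|B_j(x)-B_j(x')|\ge4\lambda\cdot D/2-\lambda D/6\ge\lambda D$, and passing to $A_j$ loses at most $2w/3$.

Take $g=4(I_j-\bar A_j)/(A_j(x)-A_j(x'))$. By (4),
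$$\mathbb E_yg\ge2-\frac{16(|y-x|+w)}{\lambda D}\ge1-\frac{16|y-x|}{\lambda D}.$$
Moreover $|g|\le C/w\le Ck$, and (1) gives $\mathbb E_yg^2\le Cw_j/D^2\le Ck$.

*Case 2: otherwise.* The points lie in adjacent $j$-cells, and each is at distance at least $\lambda D/2$ from the complement of its cell. Let $\rho,\rho'$ be the values of $R_j$ on these cells, so that $|\rho-\rho'|\ge2\cdot4^{-j}$. By (2), the mean of $2(I_J/w-1)$ at input $y$ is within $4^{-j}/3$ of $R_j(y)$. Take
$$g=\frac4{\rho-\rho'}\Big(2(I_J/w-1)-\frac{\rho+\rho'}2\Big).$$
On the cell of $x$, we have $\mathbb E_yg\ge4/3$. Outside it, $\mathbb E_yg\ge-4^J$ and $|y-x|/D\ge\lambda/2$. This gives the bound on the mean. Finally, $|g|$ and $\mathbb E_yg^2$ are at most $C/w\le Ck$.

The choice of case is symmetric in $x,x'$, and each test changes sign when they are swapped. □

**Lemma 2** *Suppose a contest samples entries independently with probability $\pi$. Let $z^*$ be a fixed candidate. Suppose that its tests against every $z'$ with $\Gamma=\Gamma(z^*,z')\ge\Gamma_0$ satisfy*
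$$|g_e|\le V,\qquad\sum_e\mathbb Eg_e^2\le V\Gamma,\qquad\sum_e\mathbb Eg_e\ge\Gamma/2.$$
*With $M$ candidates, $z^*$ is a winner except with probability $Me^{-\pi\Gamma_0/(12V)}$. When it is a winner, every subset of candidates containing $z^*$ has a winner, and each such winner $\hat z$ satisfies $\Gamma(\hat z,z^*)<\Gamma_0$.*

*Proof* Each statistic has mean at least $\pi\Gamma/2$ and variance at most $\pi V\Gamma$. Its centered summands are bounded by $2V$. Apply Bernstein's inequality and a union bound. For the last claim, two candidates cannot beat each other. □

**Lemma 3** *Let $k\le m$. There is a set $\mathcal N\subset\mathcal U$ with $\log|\mathcal N|\le Cdn\log n$ and the following property. Each $L^*\in\mathcal U$ has a representative $L^\circ\in\mathcal N$ with $\|L^*-L^\circ\|_\infty\le\delta$. Replacing the uncorrupted entries of $X^*$ by those of $L^\circ$ changes the distribution of the data by at most $1/n$ in total variation. The same holds for $\mathcal L_\nu$, with $\nu^2$ in place of $d$.*

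*Proof* Let $\Delta$ be the power of two in $(n^{-4}/2,n^{-4}]$. Then $\Delta\le\delta$, and $\Delta$ divides $w$. Group the matrices of the class by the array $(\lfloor L_{ij}/\Delta\rfloor)$, and choose one matrix from each group.

We use Warren's bound in the form of [16]: $M$ real polynomials of degree at most two in $q\le M$ variables have at most $(16eM/q)^q$ sign patterns in $\{-,0,+\}^M$. For fixed group labels, the entries of $L$ are quadratic in $q=d(pm+n)\le2dn$ variables. The rounded array is determined by the signs of $2n^6$ polynomials $L_{ij}-l\Delta$. There are $p^n$ labelings, which proves the size bound. For $\mathcal L_\nu$, take $p=1$ and $d=\min\{m,\lfloor\nu^2\rfloor\}$.

Now use the same noise for both inputs. A measurement changes only if $Z$ falls in one of $K-1$ intervals of length at most $\Delta$. None of these contains a multiple of $\Delta$, so none contains an atom. The probability of any change is at most $Kmn\Delta\le1/n$. □

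Thus, at a cost of $1/n$ in probability and $\delta$ in error, we may assume $L^*\in\mathcal N$.

## Appendix 2

### Proof of Theorem 1

Take $P=2C_0$, and let $k$ be the largest admissible value not exceeding $c\theta fm/(d\log n)$. It exists by the hypothesis. Run the $t$-contest on $\mathcal N$ with
$$t=\max\Big\{\delta,\ \frac{C_2\epsilon s}{\theta mn}\Big\},\qquad\Gamma_0=\theta mn.$$

Compare $L^*$ with a candidate having $\Gamma\ge\Gamma_0$. By Lemma 1, each counted uncorrupted entry has $\mathbb Eg_e\ge1$. Each counted corrupted entry has $\mathbb Eg_e\ge1-C\epsilon/t$, because $w\le\epsilon$ and $|y-x|\le\epsilon$. For large enough $C_2$,
$$\sum_e\mathbb Eg_e\ge\Gamma-C\epsilon s/t\ge\Gamma/2.$$
Lemma 2 applies with $V=Ck$ and $\pi=f$. For small enough $c$, its failure probability is at most
$$\exp\big(Cdn\log n-\theta fmn/(Ck)\big)\le1/n.$$
Every winner then differs from the representative by less than $t$, except on fewer than $\theta mn$ entries. Hence $e_\theta\le t+\delta$. Multiplying by $4\sigma$ restores the units. □

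## Appendix 3

### Proof of Theorem 2

Constants here depend on $K$ and $\nu$. Write $\|\cdot\|_{\rm rms}$ for the root mean square of the entries. For $L\in\mathcal L_\nu$, the pseudoinverse gives, for each column $j$ and each row $i$, vectors $v$ and $a$ with
$$L_{\star j}=Lv,\quad\|v\|_2\le\nu/\sqrt n,\qquad L_{i\star}=a^TL,\quad\|a\|_2\le\nu/\sqrt m.\tag{6}$$

Set $\tau_2=1/(48\nu^2)$ and $\tau_1=\tau_2^3/(8C_1\nu)$. Let $P$ be the least power of two with $P\ge4C_0/\tau_1$. This choice is possible because $C_1$ does not depend on $P$. Let $k$ be the largest admissible value not exceeding $cfm/\log^2n$. Let $r$ be the largest integer with $2^{-r}\ge Pw/4$, so that $1\le r\le\log_2n$.

Randomly thin the received entries into disjoint batches $0,\dots,r$. Independently of the other entries, each matrix entry belongs to any given batch with probability
$$\pi=\frac{f\tau_2^2}{2(r+1)}.$$
By Chernoff's bound, the batches together cover at most a fraction $\tau_2^2$ of every row and column, except with probability $2ne^{-\tau_2^2m/6}$.

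Start with $L^{(1)}=0$. In round $\ell\le r$, put $T=2^{-\ell}$ and assume $\|L^{(\ell)}-L^*\|_\infty\le T$. Define
$$\mathcal B=\{L:\|L-L^{(\ell)}\|_\infty\le T,\ \|L\|_\infty\le\alpha\}.$$
Since $\tau_2T\ge\tau_1T\ge C_0w$, only the tests of Lemma 1(ii) are used in this round.

*Step 1.* On batch 0, run the $\tau_1T$-contest in $\mathcal N\cap\mathcal B$ with $\Gamma_0=\tau_1^2mn$. Apply Lemma 2 to the whole of $\mathcal N$, so that the dependence of $\mathcal B$ on the data does not matter. Members of $\mathcal B$ differ entrywise by at most $2T$. The winner $L'$ therefore satisfies
$$\|L'-L^*\|_{\rm rms}\le3\tau_1T.$$

*Step 2.* Fix a column $j$. The set $\{L'v:\|v\|_2\le\nu/\sqrt n\}$ has dimension at most $\nu^2$ and rms radius at most $\nu$. It has a $\tau_1T$-net of size at most $n^C$. Clip the net vectors entrywise to column $j$ of $\mathcal B$. By (6), one of the resulting candidates satisfies
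$$\|z^*-L^*_{\star j}\|_{\rm rms}\le3\nu\tau_1T+\tau_1T\le4\nu\tau_1T.$$

Run the $\tau_2T$-contest on batch $\ell$ with $\Gamma_0=\tau_2^2m$, counting only entries outside batches $0,\dots,\ell-1$. Conditional on those batches, the candidates are fixed. The remaining entries have fresh noise and are sampled independently with a common probability of at least $\pi$. For $\Gamma\ge\Gamma_0$, Lemma 1(ii) gives
$$\sum_e\mathbb Eg_e\ge\Gamma-\frac{C_1m\cdot4\nu\tau_1T}{\tau_2T}=\Gamma-\frac{\Gamma_0}2\ge\frac\Gamma2.$$
By Lemma 2, a winner is within $\tau_2T$ of $z^*$ outside a fraction $2\tau_2^2$ of the entries, including those in earlier batches. Its rms distance from $z^*$ is at most $3\tau_2T$, so its rms error is at most $4\tau_2T$. Do this for every column, and likewise for every row.

*Step 3.* Choose $L^{(\ell+1)}\in\mathcal N$ whose rows and columns are all within rms distance $4\tau_2T$ of these estimates. The matrix $L^*$ qualifies. Every row and column of $Q=L^{(\ell+1)}-L^*$ then has rms norm at most $8\tau_2T$.

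Take $a$ from (6) for row $i$ of $L^{(\ell+1)}$, and take $v$ for column $j$ of $L^*$. With $\mathbf e_i,\mathbf e_j$ the coordinate vectors, $(\mathbf e_i-a)^TQ(\mathbf e_j-v)=0$. Hence
$$|Q_{ij}|=|a^TQ_{\star j}+Q_{i\star}v-a^TQv|\le(2\nu+\nu^2)\,8\tau_2T\le T/2.$$
This completes the induction.

*Final contest.* After round $r$, the box has radius below $Pw/4$. For $L,L'\in\mathcal N$, put $h_e=A_J(L_e)$ and $h'_e=A_J(L'_e)$. Use batch 0 with
$$\Gamma=\sum_e\frac{(h_e-h'_e)^2}w,\qquad g_e=\frac{2(h_e-h'_e)}w\Big(I_J-\frac{h_e+h'_e}2\Big),\qquad\Gamma_0=\frac{mn}k.$$
For $L=L^*$, we have $\sum_e\mathbb Eg_e=\Gamma$, $|g_e|\le1$, and $\sum_e\mathbb Eg_e^2\le8\Gamma$. Let $\hat L$ be a winner among the members of $\mathcal N$ in the final box. Lemmas 2 and 1(i) give
$$\|\hat L-L^*\|_F^2\le Cw\Gamma_0=Cmn\delta^2.$$

Each of the $r+1$ matrix contests fails with probability at most $\exp(Cn\log n-\pi mn/(Ck))$. Each of the $r(m+n)$ row and column contests fails with probability at most $n^C\exp(-\pi m/(Ck))$. Since $\pi\ge f/(C\log n)$, a small enough constant in the choice of $k$ makes all failure probabilities, including the Chernoff term, sum to at most $1/n$. Lemma 3 and rescaling complete the proof. □

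## Appendix 4

### Supporting lemmas for Theorem 3

We return to the original units and allow any design with leakage at most $\epsilon^2$. Define the Hellinger distance by
$$H^2(x,x')=\sum_l\Big(\sqrt{\varphi_l(x)}-\sqrt{\varphi_l(x')}\Big)^2.$$
Kullback–Leibler divergence dominates $H^2$, and $H$ dominates total variation. For an input uniform on $\{x,x'\}$, the mutual information is the average divergence from the mixture. By the triangle inequality, it is at least $H^2(x,x')/4$. Therefore
$$H(x,x')\le2\epsilon\qquad(x,x'\in[-\alpha,\alpha]).\tag{7}$$

**Lemma 4** *For $0<\eta\le\epsilon$, there are $x,x'\in[\alpha/2,\alpha]$ with*
$$H(x,x')\le K\eta,\qquad|x-x'|\ge c\sigma\eta^{2\gamma}.$$
*If every $\varphi_l$ is log-concave, one can require $|x-x'|\ge\sigma\eta/10$ instead.*

*Proof* Put $F(x)=\sum_{l=1}^{K-1}\Pr(x+N<\omega_l)$. Every summand is nonincreasing in $x$, so
$$|\varphi_l(x)-\varphi_l(x')|\le|F(x)-F(x')|.\tag{8}$$
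By (7), the values of $F$ on $[-\alpha,\alpha]$ lie in an interval of length $2K\epsilon$.

Set $v_0=1$ and $v_i=\eta\sqrt{v_{i-1}}$. Then $v_1=\eta$ and $v_{K-1}=\eta^{2\gamma}$. For an input $x$, sort the level probabilities as $q_0\ge\dots\ge q_{K-1}$, breaking ties by index. Let $j$ be the largest index in $\{2,\dots,K-1\}$ with $q_j\ge v_{j-1}$, and let $j=1$ if there is none. The *signature* of $x$ consists of

- the sorting permutation and $j$;
- the integers $\lfloor\sqrt{q_i}/\eta\rfloor$ for $i>j$;
- the integer $\lfloor F(x)/v_j\rfloor$ if $j\ge2$, or $\lfloor\sqrt{q_1}/\eta\rfloor$ if $j=1$.

Fix the permutation and $j$. For $i>j$, we have $\sqrt{q_i}/\eta<v_{i-1}/v_i$, so the corresponding integer takes at most $2v_{i-1}/v_i$ values. The last integer takes at most $4K\epsilon/v_j$ values, by (7) when $j=1$. The product telescopes, so the total number $M$ of signatures satisfies
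$$M\le K!\,K\cdot2^K\cdot\frac{4K\epsilon}{v_{K-1}}=C\epsilon\eta^{-2\gamma}.$$

Suppose $x$ and $x'$ have the same signature. For $i>j$, we have $|\sqrt{q_i}-\sqrt{q_i'}|\le\eta$. If $j\ge2$ and $i\le j$, both probabilities are at least $v_{j-1}$. Then (8) gives
$$|\sqrt{q_i}-\sqrt{q_i'}|\le v_j/\sqrt{v_{j-1}}=\eta.$$
If $j=1$, the bound $\eta$ holds for every $i\ge1$. In that case
$$|q_0-q_0'|\le\sum_{i\ge1}|q_i-q_i'|\le(K-1)\,\eta\,\big(\sqrt{q_0}+\sqrt{q_0'}\big),$$
so $|\sqrt{q_0}-\sqrt{q_0'}|\le(K-1)\eta$. In both cases $H(x,x')\le K\eta$. Among $M+1$ equally spaced points of $[\alpha/2,\alpha]$, two have the same signature. Their distance is at least $\alpha/(2M)\ge c\sigma\eta^{2\gamma}$.

In the log-concave case, each $\sqrt{\varphi_l}$ is unimodal. By (7), its total variation as a function of $x$ is at most $4\epsilon$. Divide $[\alpha/2,\alpha]$ into $\lceil4\epsilon/\eta\rceil\le5\epsilon/\eta$ equal intervals. The Hellinger distances between consecutive endpoints sum to at most $4K\epsilon$, so one of them is at most $K\eta$. □

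**Lemma 5** *Let $x,x'\in[-\alpha,\alpha]$ be distinct. Let $b$ be a positive integer with $db\le m$ and $bfH^2(x,x')\le1/4$. For any recovery method there is a matrix of rank at most $d$, with entries in $\{0,x,x'\}$, for which the following holds. With probability at least $1-e^{-dn/32}$, at least $dbn/16$ entries have error at least $|x-x'|/2$. If $db=m$, the matrix has only the entries $x$ and $x'$. No relation between $m$ and $n$ is needed.*

*Proof* We use Assouad's argument. Fix $d$ disjoint sets of $b$ rows. In each column, fill each set with the constant $x$ or $x'$, independently and uniformly. Set the other entries to zero.

Data loss multiplies $H^2$ by $f$, and $H^2$ is subadditive over independent observations. The two distributions of a block's data are therefore within total variation $1/2$. The best guess of the block's value errs with probability at least $1/4$. Given all the data, the block values remain independent, and each posterior depends only on that block's data. Thus, for any guessing rule, the number of errors stochastically dominates a $\mathrm{Binomial}(dn,1/4)$ variable. By Hoeffding's inequality, it is at least $dn/8$ except with probability $e^{-dn/32}$.

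Obtain guesses from $\hat L$ by rounding each entry to the nearer of $x,x'$ and taking a majority in each block. A wrong guess implies that at least $b/2$ entries have error at least $|x-x'|/2$. Averaging over the random matrix yields a fixed matrix with the stated property. □

## Appendix 5

### Proof of Theorem 3

For (a), take $b=\lfloor16\theta m/d\rfloor+1$. Then $16\theta m<db\le17\theta m\le m$. The value $\eta=1/(2K\sqrt{bf})$ is at most $\epsilon$. Lemma 4 gives a pair with $bfH^2\le1/4$ and $|x-x'|\ge c\sigma(bf)^{-\gamma}$. By Lemma 5, more than $\theta mn$ entries have error at least $|x-x'|/2$.

For (b), use the same argument with $d=1$ and $b=m$. The matrix has rank one and entries in $[\alpha/2,\alpha]$, so it belongs to $\mathcal L_2\subset\mathcal L_\nu$. We obtain $e_F\ge|x-x'|/8$.

For (c), repeat these arguments with the last assertion of Lemma 4.

For (d), take $x=\alpha/2$, $x'=\alpha$, and $b=\lfloor1/(16f\epsilon^2)\rfloor\ge1/(32f\epsilon^2)$. Lemma 5 applies by (7), and
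$$e_F^2\ge\frac{\alpha^2}{16}\cdot\frac{db}{16m}\ge\frac{c\sigma^2d}{fm}.\qquad\square$$

## Appendix 6

### Proofs of Propositions 1 and 2

*Proof of Proposition 1* For every input distribution,
$$I(X;Y)\le\sup_{|x|\le\alpha}\sum_l\frac{(\varphi_l(x)-\varphi_l(0))^2}{\varphi_l(0)}.$$
Admissibility gives $w\le w_1\le\epsilon^2/64$. Each inner level corresponds to an interval for $Z$ whose length $h$ is a multiple of $w$. By (3), its contribution is at most $(h/3)^2/(5h/6)\le h$. These lengths sum to $w_1$.

Each of the two outer levels has probability at least $1/3$ at $x=0$. This probability changes by at most $\frac76(\epsilon/4+w)\le\epsilon/3$. The total is at most $w_1+2\epsilon^2/3\le\epsilon^2$. □

*Proof of Proposition 2* Put $b=\lfloor n'/d\rfloor$ and $D_0=\min\{\epsilon/8,(12bf)^{-1/2}\}$. Admissibility gives $k\ge P^4$ and $k\ge2^{12}\epsilon^{-4}$, hence $k\ge64P^2/\epsilon^2$. Together with the bound on $n'$, this shows that $D_0\ge Pw_1$.

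Choose a multiple $D$ of $Pw_1$ in $[D_0/2,D_0]$. Take $x=\alpha/2$ and $x'=x+4\sigma D\le\alpha$. Within its range, the distribution of $Z$ has period $Pw_1$ and mass $Pw_1$ per period. The inner level probabilities at $x$ and $x'$ are therefore equal. The outer ones differ by $D$ and are at least $1/6$. Thus $H^2(x,x')\le3D^2\le1/(4bf)$.

Apply Lemma 5 to the transpose of the intruder's submatrix. Fill the remaining columns with copies of one of its columns. The resulting matrix has rank at most $d$, so it belongs to $\mathcal U$. At least $dbm/16\ge mn'/32$ of the intruder's entries have error at least $\sigma D_0$, with the stated probability. □
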